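\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\nn}{\mathbb{N}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\fat}{\mathsf{fat}}
\newcommand{\vc}{\mathsf{vc}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\vbf}{\boldsymbol{v}}
\newcommand{\Ncl}{N^{\mathrm{cl}}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\renewcommand{\epsilon}{\varepsilon}

\title{Fat-Shattering Profiles, Extremal Classes, and Fractional Covers}
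\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large the fractional covering numbers of Block, Dagan and Rakhlin can be when the sequential fat-shattering dimension is prescribed at every scale. Let $s_k$ be the largest scale at which a class shatters a tree of depth $k$. For every such sequence, we construct a class and adaptive trees on which any fractional $\ell_p$ cover of radius $\delta$ has size at least $\prod_k\max(1,s_k/64\delta)^p$. The same product, with another numerical constant in place of $64$, is an upper bound for every class; nothing is lost in the exponent. We then solve the corresponding classical problem, and its answer is different. The product is the volume of a box, and it must be replaced by the volume of the union of all coordinate permutations of that box. This yields the optimal exponent in the theorem of Mendelson and Vershynin, and shows that the sharp sequential bound fails classically by a superpolynomial factor.
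\end{abstract}

\noindent\textbf{Keywords:} Fractional Covers, Fat-Shattering Dimension, Metric Entropy, Lower Bounds

\section{Introduction}

Much of learning theory rests on passing between two descriptions of the size of a function class. One records which patterns the class can realize, and the other records how many functions are needed to approximate it. For binary classes on a fixed sample, the passage is essentially exact. Improving on \citet{dudley}, \citet{haussler} showed that the largest $\ell_1$ covering number of a class of VC dimension $d$ is $\Theta(1/\delta)^d$.

For real-valued classes, the role of VC dimension is played by the fat-shattering dimension $\vc_\gamma(\F)$ of \citet{ks}, which is a function of the scale $\gamma$. \citet{mv} bounded the $\ell_2$ covering numbers of a $[0,1]$-valued class by $(2/\delta)^{K\vc_{c\delta}(\F)}$, with $K,c$ absolute constants. \citet{rv} proved that entropy and dimension have comparable square-root integrals, and that they are comparable pointwise if the dimension decays regularly. More recently, \citet{aiyer} and \citet{ahmw} have optimized the scale at which the dimension must be evaluated.

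In online learning, samples give way to trees. Building on \citet{littlestone}, \citet{rst} defined a sequential fat-shattering dimension $\fat_\gamma(\F)$ and used it to control sequential covering numbers, with bounds that grow with the depth of the tree. \citet{bdr} removed this dependence by extending the fractional covers of \citet{alon21} to real-valued classes. For a $[0,1]$-valued class, their Theorem 13 and Proposition 16 bound the fractional $\ell_2$ covering number in two ways:
\begin{equation}\label{eq:bdr}
N_2'(\F,\delta)\le\Big(\frac C\delta\Big)^{3\,\fat_{c\delta}(\F)},
\qquad\qquad
N_2'(\F,\delta)\le\prod_{i\ge1}C^{\,i\cdot\fat_{c2^i\delta}(\F)}.
\end{equation}
They also proposed carrying their method back to the classical setting, so as to prove the Mendelson--Vershynin theorem without Dudley extraction. The first bound in \eqref{eq:bdr} has since been made sharp. \citet{st} showed that if $\fat_{\delta/32}(\F)\le d$, then $(C/\delta)^{pd}$ trees suffice for an ordinary sequential $\ell_p$ cover, and they matched this by a packing on a fixed sequence.

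These results leave open what the dimension, taken at all scales together, implies about covering numbers. For instance, let $\delta=2^{-L}$ and suppose that $\fat_\gamma(\F)$ equals $L$ for $\gamma\le\delta$ and $1$ for $\delta<\gamma\le1$. Both bounds in \eqref{eq:bdr}, and that of \citet{st}, are then $\delta^{-\Omega(\log(1/\delta))}$. We will see that the truth is polynomial in $1/\delta$.

To state our results, we need two volumes. A \emph{profile} is a nonincreasing sequence $s=(s_1,s_2,\dots)$ of nonnegative numbers tending to zero. It encodes the dimension function
\[
d(\gamma)=\#\{k:s_k\ge\gamma\},
\]
so that $s_k$ is the largest scale at which the dimension is at least $k$. For $1\le p<\infty$ and $\delta>0$, consider the box $\prod_{k\le d(\delta)}[0,(s_k/\delta)^p]$, and let $\cS_p(s,\delta)\subset\rr^{d(\delta)}$ be the union of its images under all permutations of the coordinates. We set
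\begin{equation}\label{eq:volumes}
B_p(s,\delta)=\prod_{k\le d(\delta)}\Big(\frac{s_k}\delta\Big)^p=\exp\Big(p\int_\delta^\infty d(\gamma)\,\frac{\mathrm d\gamma}\gamma\Big),
\qquad
S_p(s,\delta)=\operatorname{vol}\cS_p(s,\delta),
\end{equation}
both equal to $1$ if $d(\delta)=0$. Our contributions, in the order in which they appear, are as follows.

\begin{enumerate}
\item For every profile, we construct a class $\F_s$ with $\fat_\gamma(\F_s)=d(\gamma)$ at all scales and
\[
N_p'(\F_s,\delta)\ge B_p(s,64\delta)\qquad\text{for all $p$ and $\delta$.}
\]

\item We show that this example is extremal. Every class with $\fat_\gamma(\F)\le d(\gamma)$ at all scales satisfies
\[
N_p'(\F,\delta)\le B_p(s,\delta/2048).
\]
In particular, the factor $C^i$ in \eqref{eq:bdr} can be replaced by $4$, and by no smaller constant.

\item We solve the same problem for the classical covering numbers $\Ncl_p$. Taking the supremum over classes with $\vc_\gamma(\F)\le d(\gamma)$ at all scales, we have
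\[
S_p(s,128\delta)\le\sup_\F\Ncl_p(\F,\delta)\le S_p(s,\delta/C_p).
\]
This gives the Mendelson--Vershynin theorem with Haussler's exponent, by a proof that does not use Dudley extraction.

\item We show that the two answers differ. For $s_k=2^{-k}$, the classical one exceeds the sequential one by a factor superpolynomial in $1/\delta$, even after any constant change of scale.
\end{enumerate}

\paragraph{Notation.}
A $\cZ$-valued tree $\z$ of depth $n$ assigns to each path $\epsilon\in\{\pm1\}^n$ a sequence $\z(\epsilon)\in\cZ^n$ whose $t$-th entry depends only on $\epsilon_1,\dots,\epsilon_{t-1}$. It is \emph{constant} if $\z(\epsilon)$ does not depend on $\epsilon$, in which case it is just a sample. Functions act on sequences entrywise, and norms are normalized: $\norm u_p^p=\frac1n\sum_t|u_t|^p$. Throughout, $1\le p<\infty$, function classes are nonempty, and $C_p$ depends only on $p$. For $\lambda\ge1$ we will use the inequalities
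\begin{equation}\label{eq:scaling}
B_p(s,\delta/\lambda)\ge\lambda^{pd(\delta)}B_p(s,\delta),\qquad
S_p(s,\delta/\lambda)\ge\lambda^{pd(\delta)}S_p(s,\delta).
\end{equation}
They hold because each old side of the box is stretched by $\lambda^p$ and each new side has length at least $1$.

\section{Fat-Shattering Profiles and Lower Bounds}\label{sec:lower}

We first recall the two quantities being compared. The first is due to \citet{rst}, and the second, for $p=2$, to \citet{bdr}.

\begin{definition}
A class $\F\subset\rr^\cZ$ shatters a tree $\z$ of depth $n$ at scale $\gamma$ if there is a real-valued tree $\boldsymbol r$ with the following property: each path $\epsilon$ admits an $f\in\F$ with $\epsilon_t(f(\z_t(\epsilon))-\boldsymbol r_t(\epsilon))\ge\gamma/2$ for all $t$. The largest depth of such a tree is $\fat_\gamma(\F)$. Requiring $\z$ and $\boldsymbol r$ to be constant gives $\vc_\gamma(\F)$.
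\end{definition}

\begin{definition}
A fractional cover of $\F$ on $\z$, of radius $\delta$ and size $\Gamma$, is a probability measure $\mu$ on real-valued trees such that
\[
\mu\big\{\vbf:\norm{\vbf(\epsilon)-f(\z(\epsilon))}_p\le\delta\big\}\ge1/\Gamma
\qquad\text{for all $f\in\F$ and all paths $\epsilon$.}
\]
We write $N_p'(\F,\delta,\z)$ for the infimum of such $\Gamma$, and $N_p'(\F,\delta)$ for its supremum over trees of all depths.
\end{definition}

One can think of $\mu$ as a randomized forecaster that sees the points $\z_t(\epsilon)$ one at a time and never sees a value of $f$. Then $1/\Gamma$ is its guaranteed probability of ending within $\delta$ of the truth. Our first result limits this probability for every profile.

\begin{theorem}\label{thm:lower}
For every profile $s$ there is a $[0,s_1]$-valued class $\F_s$ such that $\fat_\gamma(\F_s)=d(\gamma)$ for all $\gamma>0$ and
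\[
N_p'(\F_s,\delta)\ge B_p(s,64\delta)\qquad\text{for all $p\ge1$ and $\delta>0$.}
\]
\end{theorem}

The class is a product of singleton classes, one for each term of the profile. Its domain is $\nn\times\nn$, and
\begin{equation}\label{eq:class}
\F_s=\{f_\theta:\theta\in\nn^\nn\},\qquad f_\theta(k,i)=s_k\mathbf 1\{\theta_k=i\}.
\end{equation}
The work lies in choosing the tree. Suppose that we divide the horizon among $d$ factors and list about $(s_k/\delta)^p$ candidates for each $\theta_k$. A forecaster can then afford to ignore a constant fraction of the factors, and we lose a constant in the exponent.

We prevent this by an elimination tournament. After listing the candidates, the tree discards half of them at random, lists the rest again, and so on; the target is the last survivor. This only doubles the time spent on a factor, but a forecaster that ignores the factor now pays in every sweep. Waiting for one sweep doubles its chance of guessing the survivor and uses up a $1/d$ fraction of its error budget. In total it can gain only a factor $C^d$, which a change of scale absorbs. The details are in Appendix \ref{app:lower}.

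The uniform measure on an ordinary sequential cover is a fractional cover, so Theorem \ref{thm:lower} applies to ordinary sequential covering numbers as well.

\section{Fractional Covers and a Matching Upper Bound}\label{sec:upper}

We now show that no class with the same profile is harder to cover than $\F_s$, up to a constant change of radius.

\begin{theorem}\label{thm:upper}
Let $s$ be a profile, let $\gamma/2<\delta\le\gamma$, and suppose that $\fat_{\gamma'}(\F)\le d(\gamma')$ for all $\gamma'\ge\gamma$. Then
\begin{equation}\label{eq:upper}
N_p'(\F,\delta)\le\prod_{k\le d(\gamma)}\frac{256\,(4s_k)^p}{\delta^p-(\gamma/2)^p}.
\end{equation}
In particular, taking $\gamma=\delta$ gives $N_p'(\F,\delta)\le B_p(s,\delta/2048)$.
\end{theorem}

The full proof is in Appendix \ref{app:upper}.

\begin{proof}[Sketch]
Take $\gamma=1$. As in \citet{alon21} and \citet{bdr}, the forecaster maintains a subclass $V$ and shrinks it at random times. To correct an error of size $2^j$, it must guess a rare round, which costs a factor of about $2^{pj}$. We pay for this with the potential $\Phi(V)=\sum_{i\ge0}\fat_{2^i}(V)$.

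If $V$ is the union of two subclasses of smaller potential, the forecaster can choose between them by a coin toss at no net cost. Otherwise, there is a single prediction for which an error of size $2^j$ lowers the dimension at essentially all dyadic scales below $2^j$. Thus $2^{p\Phi}$ falls by the required factor. The forecaster must also guess $j$, but the sequential dimension obeys a Kraft-type inequality, and these guesses cost only $C^d$ altogether.
\end{proof}

Passing to subclasses that cannot be split is a variant of the irreducibility of \citet{ghazi}. Obtaining the exponent $p$ through updates that record only coarse information about $f$ is also a feature of \citet{st}, who record the sign of the error at a single scale. In the language of \eqref{eq:bdr}, we have the following.

\begin{corollary}\label{cor:seq}
Let $c=1/2048$. For every class $\F$ and every $\delta>0$,
\[
\log N_p'(\F,\delta)\le p\int_{c\delta}^\infty\fat_\gamma(\F)\,\frac{\mathrm d\gamma}\gamma,
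\qquad\text{and hence}\qquad
N_2'(\F,\delta)\le\prod_{i\ge0}4^{\fat_{c2^i\delta}(\F)}.
\]
Neither the factor $p$ nor the base $4$ can be decreased, whatever the value of $c>0$.
\end{corollary}

The threshold $2\delta$ for the scale in Theorem \ref{thm:upper} is also sharp. If $2\delta<h<\gamma$, the class $\{0,h\}^\nn$ has dimension zero at scale $\gamma$. On $n$ distinct points, however, any fixed prediction is within $\delta$ of a uniformly random member with probability $e^{-\Omega(n)}$, so $N_p'(\{0,h\}^\nn,\delta)=\infty$.

\section{Classical Covering and Fat-Shattering Dimension}\label{sec:classical}

Let $\Ncl_p(\F,\delta)$ be the supremum, over finite samples, of the number of $\norm\cdot_p$-balls of radius $\delta$ needed to cover the restriction of $\F$ to the sample. It is natural to expect Theorem \ref{thm:upper} to hold with $\Ncl_p$ and $\vc$ in place of $N_p'$ and $\fat$. The next example, together with Section \ref{sec:compare}, shows that it does not.

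\begin{theorem}\label{thm:cllower}
For every profile $s$ there is a $[0,s_1]$-valued class $\G_s$ such that $\vc_\gamma(\G_s)\le d(\gamma)$ for all $\gamma>0$ and
\[
\Ncl_p(\G_s,\delta)\ge S_p(s,128\delta)\qquad\text{for all $p\ge1$ and $\delta>0$.}
\]
\end{theorem}

The construction, given in Appendix \ref{app:misc}, again has one factor for each $s_k$. Now each function may also decide which factor receives which amplitude, a freedom that the classical dimension does not detect. This turns out to be the only difference between the two settings.

\begin{theorem}\label{thm:clupper}
There is a constant $C_p$ such that the following holds. If $s$ is a profile and $\vc_\gamma(\F)\le d(\gamma)$ for all $\gamma\ge\delta/C_p$, then
\[
\Ncl_p(\F,\delta)\le S_p(s,\delta/C_p).
\]
\end{theorem}

We prove Theorem \ref{thm:clupper} in Appendix \ref{app:classical}.

\begin{proof}[Sketch]
We attach to each finite class $V$ a weighted volume $Z(V)$ of the configurations it shatters, and bound it by $S_p$ up to a factor exponential in the dimension. We then cut a separated set at random thresholds. If its typical distances are of order $R$, a one-inclusion argument tells us how many cuts shrink them by a constant factor. We show that these cuts lower $\log(|V|/Z(V))$ by only $O(d/R)$ on average. The losses form a geometric series, so a separated set has at most $C_p^dZ(V)$ elements.
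\end{proof}

Bounding a class by the number of configurations it shatters goes back to \citet{pajor} and \citet{abch}, and $Z$ is a continuous, weighted relative of the counts in \citet{mv,rv}. The probability of shattering random points was used as a measure of progress by \citet{hanneke}. For binary classes, a recent alternative proof of a Haussler-type bound, with three times the optimal exponent, appears in \citep{stars}. Our use of one-inclusion graphs follows \citet{haussler}; they were applied to real-valued classes by \citet{bl}.

For a profile whose nonzero terms all equal $1$, the set $\cS_p$ is a cube, and we obtain the following.

\begin{corollary}\label{cor:mv}
If $\F$ is $[0,1]$-valued and $0<\delta\le1$, then
\[
\Ncl_p(\F,\delta)\le\Big(\frac{C_p}\delta\Big)^{p\cdot\vc_{\delta/C_p}(\F)}.
\]
\end{corollary}

By Theorem \ref{thm:cllower}, or by Haussler's binary examples, the factor $p$ in the exponent is optimal. To our knowledge, a classical bound with this exponent was previously available only in terms of the pseudo-dimension, which can be infinite when every $\vc_\gamma$ is finite.

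\section{Sequential versus Classical Entropy}\label{sec:compare}

We conclude by comparing the two extremal functions.

\begin{proposition}\label{prop:compare}
For every profile and all $\delta,\eta>0$,
\begin{equation}\label{eq:compare}
B_p(s,\delta)\le S_p(s,\delta)\le(1+1/\eta)^{d(\delta)}B_p(s,\delta)^{1+\eta}.
\end{equation}
On the other hand, let $s_k=2^{-k}$ and fix $p$ and $C\ge1$. As $\delta\to0$ along powers of two,
\begin{equation}\label{eq:gap}
\frac{\Ncl_p(\G_s,\delta)}{B_p(s,\delta/C)}\ge\Big(\frac1\delta\Big)^{(1-o(1))\log_2\log_2(1/\delta)}.
\end{equation}
\end{proposition}

By \eqref{eq:compare} and \eqref{eq:scaling}, the entropy bound of Corollary \ref{cor:seq} holds classically with any leading constant larger than $p$, for a suitable $c$. By \eqref{eq:gap}, it fails with the constant $p$ itself, for every $c$. The reason is that adaptive queries can locate an unknown amplitude by binary search, so the sequential dimension charges for the choice of a permutation while the classical dimension does not. Thus the single-scale bound does carry over to the classical setting without Dudley extraction, as \citet{bdr} hoped, but the sharp multi-scale bound does not carry over at all.

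Two questions remain. First, Theorem \ref{thm:upper} concerns fractional covers. The theorem of \citet{st} gives the bound $B_p(s,\delta/C)$ for ordinary sequential covers when all nonzero $s_k$ are equal, and we do not know whether this extends to every profile. Second, the trees behind Theorem \ref{thm:lower} are adaptive, and we have not determined the largest covering number on constant trees for a given \emph{sequential} profile.

\appendix

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\paragraph{The dimension.}
The class \eqref{eq:class} shatters the points $(k,1)$, $k\le d(\gamma)$, at scale $\gamma$. Conversely, take a tree shattered at scale $\gamma$ and follow the path of all $+1$'s. At a node $(k,i)$ of this path, both signs are realized by functions consistent with the earlier nodes. The only possible values are $0$ and $s_k$, so $s_k\ge\gamma$ and the sign $+1$ forces $\theta_k=i$. This determines the function on all of $\{k\}\times\nn$, so $k$ cannot occur again on the path. The depth is therefore at most $d(\gamma)$.

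\paragraph{The tree.}
Let $d=d(64\delta)$. There is nothing to prove if $d=0$. For $k\le d$, let $N_k$ be the power of two with
\[
8\Big(\frac{s_k}{64\delta}\Big)^p\le N_k<16\Big(\frac{s_k}{64\delta}\Big)^p.
\]
Let $n$ be any multiple of $2dN_1$, and put $m_k=n/(2dN_k)$.

The tree has $d$ phases. Phase $k$ starts with the candidates $1,\dots,N_k$ and consists of sweeps numbered $0,\dots,\log_2N_k-1$. A sweep presents the point $(k,i)$ for $m_k$ consecutive rounds, for each remaining candidate $i$ in turn. The sign of the last round of the sweep decides whether the lower or the upper half of the candidates remains. Each phase lasts fewer than $2N_km_k=n/d$ rounds, and we pad the tree arbitrarily to depth $n$.

Draw a path $\epsilon$ by taking the deciding signs independent and uniform and all other signs equal to $+1$. Let $\theta_k$ be the survivor of phase $k$, and let $\theta_k=1$ for $k>d$. We claim that every real-valued tree $\vbf$ satisfies
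\begin{equation}\label{eq:claim}
\pp\big(\norm{\vbf(\epsilon)-f_\theta(\z(\epsilon))}_p\le\delta\big)\le\frac{8^d}{\prod_kN_k}\le\frac1{B_p(s,64\delta)}.
\end{equation}
Integrating \eqref{eq:claim} against a fractional cover proves the theorem.

\paragraph{Proof of \eqref{eq:claim}.}
In a sweep of phase $k$, say that $\vbf$ \emph{names} a candidate if the average of its labels over that candidate's rounds exceeds $s_k/2$. Say that $\vbf$ \emph{wins} the sweep if it names $\theta_k$ and no other candidate.

If $\vbf$ loses the sweep, its average label is off by at least $s_k/2$ for some candidate. By Jensen's inequality, the $p$-th powers of its errors in that sweep sum to at least
\[
m_k\Big(\frac{s_k}2\Big)^p>\frac{n(64\delta)^p}{2^{p+5}d}\ge\frac{n\delta^p}d.
\]
On the event in \eqref{eq:claim}, therefore, fewer than $d$ sweeps are lost.

Let $E_k(j)$ be the event that $\vbf$ wins sweep $j$ of phase $k$, and let $E_k(\log_2N_k)$ be the whole space. The labels in sweep $j$ are determined by the earlier signs, and given those signs $\theta_k$ is uniform among $N_k2^{-j}$ candidates. Hence $E_k(j)$ has probability at most $2^j/N_k$ conditionally on the first $k-1$ phases. It is also determined by the first $k$ phases.

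By considering the first sweep won in each phase, we see that the event in \eqref{eq:claim} implies $\bigcap_kE_k(j_k)$ for some nonnegative integers with $j_1+\dots+j_d\le d$. Each such intersection has probability at most $2^d/\prod_kN_k$, and there are at most $\binom{2d}d\le4^d$ of them. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

By scaling, assume $\gamma=1$. Write $d=d(1)$ and $\kappa=\delta^p-2^{-p}\in(0,1)$. If $d=0$, the values of $\F$ at each point lie in an interval of length $1$, and the tree of midpoints is a cover. So assume $d\ge1$; the values at each point then lie in an interval of length $s_1$.

For nonempty $V\subset\F$, define
\[
D(V)=\fat_1(V),\qquad\Phi(V)=\sum_{j\ge0}\fat_{2^j}(V),\qquad W(V)=4^{D(V)}2^{p\Phi(V)}.
\]
All three are monotone in $V$. Since $\Phi(\F)\le\sum_{k\le d}(1+\log_2s_k)$, we have
\begin{equation}\label{eq:W}
1\le W(V)\le W(\F)\le4^d\prod_{k\le d}(2s_k)^p.
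\end{equation}
We use the following standard fact, obtained by attaching two shattered trees below the root $x$. If $U,U'\subset V$ are nonempty and $f(x)-f'(x)\ge h$ for all $f\in U$ and $f'\in U'$, then
\begin{equation}\label{eq:glue}
\fat_h(V)\ge1+\min\{\fat_h(U),\fat_h(U')\}.
\end{equation}

Call $U\subset V$ \emph{full} if it is nonempty and $\Phi(U)=\Phi(V)$, so that $U$ and $V$ have the same dimension at every scale $2^j$, $j\ge0$. Call $V$ \emph{irreducible} if, whenever $V=U\cup U'$, at least one of $U,U'$ is full.

\begin{lemma}\label{lem:components}
Every nonempty $V\subset\F$ is a finite union of irreducible classes $V_i$ with $\sum_i2^{\Phi(V_i)}\le2^{\Phi(V)}$.
\end{lemma}

\begin{proof}
If $V$ is not irreducible, it is the union of two nonempty classes of potential at most $\Phi(V)-1$. The claim follows by induction on $\Phi(V)$.
\end{proof}

We fix one such decomposition for each class and call the $V_i$ its \emph{components}.

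\begin{lemma}\label{lem:center}
Let $V$ be irreducible and $x\in\cZ$. There is a number $y=y(V,x)$ between $\inf_{f\in V}f(x)$ and $\sup_{f\in V}f(x)$ such that the nonempty \emph{shells}
\[
V_{j,\sigma}=\{f\in V:2^{j-1}<\sigma(f(x)-y)\le2^j\},\qquad j\ge0,\ \sigma\in\{\pm1\},
\]
satisfy
\[
\textup{(i)}\ \ D(V_{j,\sigma})<D(V),\qquad
\textup{(ii)}\ \ \Phi(V_{j,\sigma})\le\Phi(V)-j+1,\qquad
\textup{(iii)}\ \ \sum_{j,\sigma}4^{D(V_{j,\sigma})-D(V)}\le4.
\]
\end{lemma}

\begin{proof}
Write $V_{\le r}=\{f\in V:f(x)\le r\}$, and define $V_{\ge r}$ similarly. With only nonempty classes allowed, set
\[
a=\inf\{r:D(V_{\le r})=D(V)\},\quad
b=\sup\{r:D(V_{\ge r})=D(V)\},\quad
c=\sup\{r:V_{\ge r}\text{ is full}\}.
\]
For $\eta>0$, the class $V_{\ge c-\eta}$ is full. So is $V_{\le c+\eta}$, by irreducibility, because $V_{\ge c+\eta}$ is not. Hence $a\le c\le b$, and $b-a\le1$ by \eqref{eq:glue}. Take $y=(a+b)/2$, which is within $1/2$ of each of $a,b,c$. We check (i) and (ii) for $\sigma=1$; the other sign is symmetric.

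If $D(V_{j,1})=D(V)$, the same holds for some finite subset of $V_{j,1}$. The minimum of $f(x)$ over this subset exceeds $y+1/2\ge b$, contradicting the definition of $b$. This proves (i).

Part (ii) is trivial for $j\le1$. For $j\ge2$, every $f\in V_{j,1}$ satisfies
\[
f(x)>c-\tfrac12+2^{j-1}\ge c+\tfrac12+2^{j-2}.
\]
As $V_{\le c+1/2}$ is full, \eqref{eq:glue} shows that $V_{j,1}$ has smaller dimension than $V$ at each of the $j-1$ scales $2^0,\dots,2^{j-2}$.

For (iii), note that distinct shells whose indices $j$ have the same parity are separated by at least $1$ at $x$. Suppose that $2^{i+1}$ of them had $D\ge D(V)-i$. Merging neighbours in pairs $i+1$ times and applying \eqref{eq:glue} would give $D(V)\ge D(V)+1$. So fewer than $2^{i+2}$ shells in all have $D=D(V)-i$. By (i), the sum is at most $\sum_{i\ge1}2^{i+2}4^{-i}=4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
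Fix a tree $\z$ of depth $n$. We may take $n$ as large as we like. Indeed, form $\z'$ by repeating every round of $\z$ a fixed number of times and branching only on the last sign of each block. A real-valued tree for $\z'$ yields one for $\z$ by setting the other signs to $+1$ and averaging the labels over each block. By Jensen's inequality this does not increase the error, so $N_p'(\F,\delta,\z)\le N_p'(\F,\delta,\z')$. We therefore assume that
\[
\frac dn\le\frac12\qquad\text{and}\qquad\lambda s_1^p\le1,\quad\text{where }\lambda=\frac{2d}{n\kappa}.
\]

\emph{The cover.} We label the tree from the root down while maintaining an irreducible state. The initial state is a random component $V_0$ of $\F$, each chosen with probability at least $2^{\Phi(V_0)-\Phi(\F)}$. A node with point $x$ and state $V$ receives the label $y(V,x)$. If some shell is nonempty, then with probability $d/n$ we \emph{jump}:
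\begin{itemize}
\item we choose a nonempty shell $U$, each with probability at least $\frac14\cdot4^{D(U)-D(V)}$;
\item we move to a component $V'$ of $U$, each with probability at least $2^{\Phi(V')-\Phi(U)}$.
\end{itemize}
Otherwise the state is unchanged. The resulting state is passed to both children. These choices are possible by Lemmas \ref{lem:components} and \ref{lem:center}. Let $\mu$ be the law of the labelled tree.

\emph{A guided run.} Fix $f\in\F$ and a path $\epsilon$. The \emph{record} of a run along $\epsilon$ lists the initial component, the jump times, and the shell and component chosen at each jump. It determines the labels on the path, and hence the errors $e_t=|\vbf_t(\epsilon)-f(\z_t(\epsilon))|$. Let $P$ be the law of the record.

We compare $P$ with a law $Q$ that depends on $f$. Under $Q$, the run starts from a fixed component containing $f$. In round $t$ it jumps with probability $\lambda e_t^p\mathbf 1\{e_t>1/2\}$, choosing the shell that contains $f$ and a fixed component of it that contains $f$. By Lemma \ref{lem:center}(i) there are at most $d$ jumps, so
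\[
\ee_Q\sum_te_t^p\mathbf 1\{e_t>1/2\}\le\frac d\lambda=\frac{n\kappa}2.
\]
By Markov's inequality, with $Q$-probability at least $1/2$,
\begin{equation}\label{eq:good}
\sum_te_t^p\le n2^{-p}+n\kappa=n\delta^p.
\end{equation}

\emph{The likelihood ratio.} Consider a record in the support of $Q$, and a jump in it from $V$ to $V'$ through the shell $U$. Lemma \ref{lem:center}(ii) gives $e_t\le2^{1+\Phi(V)-\Phi(U)}$. Using $p\ge1$ and $V'\subset U$, the ratio of the probabilities of this jump under $P$ and $Q$ is at least
\[
\frac{d}{4n\lambda e_t^p}\,4^{D(U)-D(V)}\,2^{\Phi(V')-\Phi(U)}\ \ge\ \frac\kappa{2^{p+3}}\cdot\frac{W(V')}{W(V)}.
\]
The initial choice contributes a ratio of at least $W(V_0)/W(\F)$. The rounds without a jump contribute at least $(1-d/n)^n\ge4^{-d}$. The product telescopes, and there are at most $d$ jumps, so
\[
P\ge\frac1{W(\F)}\Big(\frac\kappa{2^{p+5}}\Big)^dQ.
\]
Applying this to the event \eqref{eq:good} and using \eqref{eq:W}, we find that $\mu$ is a fractional cover of size at most
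\[
2\Big(\frac{2^{p+5}}\kappa\Big)^d4^d\prod_{k\le d}(2s_k)^p\le\prod_{k\le d}\frac{256\,(4s_k)^p}\kappa.
\]
This is \eqref{eq:upper}. When $\delta=\gamma=1$ we have $\kappa\ge1/2$, so each factor is at most $(2048s_k)^p$, and the last assertion follows from \eqref{eq:scaling}.
\end{proof}

\section{Proof of Theorem \ref{thm:clupper}}\label{app:classical}

Fix a sample of size $n$ and identify functions with vectors indexed by $x\in[n]$. Let $K=192\,p\,4^p$, rescale so that $\delta=K$, and write $d=d(1)$. Let $P$ be a finite subset of $\F$ whose pairwise distances exceed $K$. We will find a constant $\Lambda$, depending only on $p$, such that
\begin{equation}\label{eq:packing}
|P|\le\big(2^pe^{1+\Lambda}\big)^dS_p(s,1).
\end{equation}
A maximal such $P$ is a cover of radius $K$, so the theorem follows from \eqref{eq:scaling} with $C_p=2e^{1+\Lambda}K$. If $d=0$ then $|P|\le1$, so we assume $d\ge1$.

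A \emph{gap} is a triple $(x,a,b)$ with $x\in[n]$ and $b-a\ge1$. A class $V\subset P$ \emph{shatters} a tuple $T$ of gaps $(x_i,a_i,b_i)$ if, however we select one of the conditions $f(x_i)\le a_i$ or $f(x_i)\ge b_i$ for each $i$, some $f\in V$ meets them all. Every nonempty class shatters the empty tuple. A shattered tuple whose gaps all have length at least $h\ge1$ has at most $d(h)$ entries.

If $V$ shatters $T$, define
\begin{align*}
\alpha(T,x)&=\min\{r:\{f\in V:f(x)\le r\}\text{ shatters }T\},\\
\beta(T,x)&=\max\{r:\{f\in V:f(x)\ge r\}\text{ shatters }T\},
\end{align*}
and $L(T,x)=(\beta(T,x)-\alpha(T,x))_+$. Then $V$ shatters $T$ together with $(x,a,b)$ exactly when $\alpha(T,x)\le a$ and $b\le\beta(T,x)$.

For $h\ge1$, let $\pi_h$ be the following product measure on intervals $[a,a+l]$. The left endpoint has Lebesgue measure. The length has an atom of mass $ph^{p-1}$ at $h$ and density $p(p-1)l^{p-2}$ on $(h,\infty)$. Taylor's formula for $L\mapsto L^p$ at $h$ gives
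\begin{equation}\label{eq:extend}
\pi_h\big\{[a,b]:V\text{ shatters $T$ together with }(x,a,b)\big\}=\big(L(T,x)^p-h^p\big)_+.
\end{equation}
Give the set of gaps the product of the uniform probability measure on $[n]$ and $\pi_1$. Let $Z_k(V)$ be the measure of the set of $k$-tuples shattered by $V$, and put
\[
Z(V)=\sum_{k=0}^d\frac{d^k}{k!}Z_k(V),\qquad\Psi(V)=\log\frac{|V|}{Z(V)}.
\]
Note that $Z(V)\ge1$ for nonempty $V$, with equality for singletons.

\begin{lemma}\label{lem:count}
We have $Z(P)\le(2^pe)^dS_p(s,1)$.
\end{lemma}

\begin{proof}
Fix $k\le d$ and points $x_1,\dots,x_k$. For $I\subset[k]$, let $M_j(I)$ be the $\pi_{2^j}^{\otimes I}$-measure of the tuples of intervals that $P$ shatters at the points $(x_i)_{i\in I}$. Then $M_j(\emptyset)=1$, and $M_j(I)=0$ if $|I|>d(2^j)$.

Put $\Delta_j=2^{(j+1)p}-2^{jp}$. Integrate first over the $i$-th interval, with the others fixed and shattered. By \eqref{eq:extend}, the inner integral is
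\[
(L^p-2^{jp})_+\le(L^p-2^{(j+1)p})_++\Delta_j.
\]
The first term corresponds to using $\pi_{2^{j+1}}$ in coordinate $i$, and the second to deleting that coordinate at the price of a factor $\Delta_j$. This step is valid whichever measures the other coordinates carry. Applying it to each coordinate in turn gives
\[
M_j(I)\le\sum_{J\subset I}\Delta_j^{|I\setminus J|}M_{j+1}(J).
\]
Iterating until $d(2^j)=0$, we obtain $M_0([k])\le\sum\prod_{i\le k}\Delta_{j_i}$. The sum runs over nonnegative integers $j_1,\dots,j_k$ such that $\#\{i:j_i\ge j\}\le d(2^j)$ for all $j\ge0$.

This sum is the volume of the disjoint union of the boxes $\prod_i[2^{j_ip},2^{(j_i+1)p})$. Let $w$ lie in one of them. If $j$ is the $l$-th largest of the $j_i$, then $d(2^j)\ge l$, that is, $2^j\le s_l$. So the $l$-th largest coordinate of $2^{-p}w$ is at most $s_l^p$, and hence $\{2^{-p}w\}\times[0,1]^{d-k}\subset\cS_p(s,1)$. It follows that $M_0([k])\le2^{pk}S_p(s,1)$. Average over the points and sum over $k$.
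\end{proof}

For nonempty $U\subset P$, let $H(U)=\ee\norm{f-f'}_p^p$, where $f,f'$ are independent and uniform in $U$. For the next two lemmas, fix $V\subset P$ with $|V|\ge2$ and write $H(V)=R^p$. Since $f\ne f'$ with probability at least $1/2$, we have $R\ge K/2$. Choose $g\in V$ such that $\ee\norm{f-g}_p^p\le R^p$ for $f$ uniform in $V$.

A \emph{cut} is a pair $(x,r)$. It divides a class into the two sides $\{f(x)>r\}$ and $\{f(x)\le r\}$. Let $\nu$ be the finite measure on cuts under which $x$ is uniform and $r$ has density $p|r-g(x)|^{p-1}$ on $[\min_{f\in V}f(x),\max_{f\in V}f(x)]$. Let $|\nu|>0$ be its total mass.

\begin{lemma}\label{lem:cut}
Let $U\subset V$ be nonempty, let $f$ be uniform in $U$, and let $U'$ be the side of the cut $(x,r)$ in $U$ that contains $f$. For $0<\tau\le1$,
\[
\int\ee\big[\Psi(U')-\Psi(U)\big]\,\mathrm d\nu\ge-\tau\,\ee\norm{f-g}_p^p-(2p)^p\tau^{1-p}.
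\]
\end{lemma}

\begin{proof}
Draw a random tuple $T$ shattered by $U$ from the measure defining $Z(U)$, normalized to have mass one. Let $\alpha,\beta,L$ refer to the class $U$. For uniform $x$, \eqref{eq:extend} gives
\[
\ee\big(L(T,x)^p-1\big)_+=\frac1{Z(U)}\sum_{k<d}\frac{k+1}d\cdot\frac{d^{k+1}}{(k+1)!}Z_{k+1}(U)\le1,
\]
and so $\ee L^p\le2$.

Fix a cut with upper side $U_+$ and lower side $U_-$. Let $\rho_\pm=|U_\pm|/|U|$ and $q_\pm=Z(U_\pm)/Z(U)$. Then $q_+=\pp_T(\beta>r)$ and $q_-=\pp_T(\alpha\le r)$, so that
\[
q_++q_--1\le\pp_T(\alpha\le r<\beta).
\]
Let $*$ denote the sign $+$ if $r\ge g(x)$ and the sign $-$ otherwise. We use the elementary inequalities
\[
\rho\log\frac\rho q\ge2\rho-2\sqrt{\rho q}=\rho-q+(\sqrt\rho-\sqrt q)^2,
\qquad
(\sqrt\rho-\sqrt q)^2\ge\tau\Big(\frac q2-\rho\Big),
\]
where an empty side contributes zero. They give
\begin{equation}\label{eq:onecut}
\ee\big[\Psi(U')-\Psi(U)\big]=\sum_\pm\rho_\pm\log\frac{\rho_\pm}{q_\pm}\ge-\pp_T(\alpha\le r<\beta)+\frac\tau2q_*-\tau\rho_*.
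\end{equation}

Put $M=\max\{\beta-g(x),\,g(x)-\alpha,\,0\}$. The numbers $\alpha$, $\beta$, $f(x)$ and $g(x)$ all lie in the range of $r$, so integration against $\nu$ yields
\[
\int\rho_*\,\mathrm d\nu=\ee\norm{f-g}_p^p,\qquad
\int q_*\,\mathrm d\nu\ge\ee M^p,\qquad
\int\pp_T(\alpha\le r<\beta)\,\mathrm d\nu\le\ee\big[pLM^{p-1}\big].
\]
Considering separately the cases $pL\le\tau M/2$ and $pL>\tau M/2$, we also have
\[
pLM^{p-1}\le\frac\tau2M^p+p\Big(\frac{2p}\tau\Big)^{p-1}L^p.
\]
Substitute these bounds into the integral of \eqref{eq:onecut} and use $\ee L^p\le2$.
\end{proof}

The next lemma uses two published facts about a set $Y\subset\{0,1\}^u$ of VC dimension at most $v$. The Sauer--Shelah lemma states that $|Y|\le\sum_{i\le v}\binom ui$. The one-inclusion theorem \citep{hlw,haussler} states that each edge of the cube with both endpoints in $Y$ can be assigned to one of its endpoints so that no vertex receives more than $v$ edges.

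\begin{lemma}\label{lem:shrink}
Partition $V$ by $\ell\ge0$ independent cuts drawn from $\nu/|\nu|$. Let $V_\ell$ be the cell containing an independent uniform $f\in V$. Then
\[
\ee H(V_\ell)\le48\cdot2^p\Big(\frac{d|\nu|}{\ell+1}+p(2R)^{p-1}\Big).
\]
\end{lemma}

\begin{proof}
First fix $\ell+1$ cuts $(x_i,r_i)$. Say that $y\in\{0,1\}^{\ell+1}$ is \emph{realized} on a set of indices if a single $f\in V$ satisfies, for all $i$ in that set, $f(x_i)\ge r_i+\frac12$ when $y_i=1$ and $f(x_i)\le r_i-\frac12$ when $y_i=0$. Let $\kappa(y)$ be the least number of indices whose removal leaves a set on which $y$ is realized. Then $\kappa$ changes by at most one along an edge of the cube.

We claim that $Y_k=\{y:\kappa(y)\le k\}$ has VC dimension at most $8(d+k)$. The patterns realized on any fixed set of indices form a class of VC dimension at most $\vc_1(V)\le d$. Suppose $Y_k$ shatters $u$ indices. Counting the removed indices, the bits on them, and the realized pattern on the rest gives
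\[
2^u\le\sum_{i\le k}\binom ui2^i\cdot\sum_{i\le d}\binom ui
\le16^{k+d}\Big(\frac98\Big)^u\Big(\frac{17}{16}\Big)^u\le16^{k+d}\,2^{u/2},
\]
which proves the claim.

Define the \emph{level} of $y$ as the least $j\ge0$ with $\kappa(y)\le2^jd$. If the larger of the levels of the endpoints of an edge is $j$, assign that edge according to the one-inclusion theorem for $Y_{2^jd}$. The neighbours of a vertex $y$ of level $j$ have level at most $j+1$, so the number of edges assigned to $y$ is at most
\[
8(d+2^jd)+8(d+2^{j+1}d)\le48\,(d+\kappa(y)).
\]

Let $y(f)=(\mathbf 1\{f(x_i)>r_i\})_i$. For each $i$, let $f^{(i)}$ be uniform in the cell of $f$ determined by the cuts other than the $i$-th. The pair $(f,f^{(i)})$ is exchangeable. If cut $i$ separates it, then $y(f)$ and $y(f^{(i)})$ are the endpoints of an edge in direction $i$, and one of them receives that edge. Therefore
\begin{equation}\label{eq:loo}
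\sum_{i=1}^{\ell+1}\pp\big(\text{cut $i$ separates $f$ and $f^{(i)}$}\big)\le96\,\big(d+\ee\,\kappa(y(f))\big).
\end{equation}

Now average over independent cuts with law $\nu/|\nu|$. Under the density $p|r-g(x)|^{p-1}$, an interval of length $l$ has mass at least $2(l/2)^p$. Cut $i$ is independent of $(f,f^{(i)})$, so each term on the left of \eqref{eq:loo} averages to at least $2^{1-p}\,\ee H(V_\ell)/|\nu|$. On the right, $\kappa(y(f))\le\#\{i:|f(x_i)-r_i|<\frac12\}$. By the H\"older and Minkowski inequalities, the expectation of this count is at most
\[
\frac{\ell+1}{|\nu|}\,p\,\ee_{f,x}\big(|f(x)-g(x)|+\tfrac12\big)^{p-1}\le\frac{\ell+1}{|\nu|}\,p\,(2R)^{p-1}.
\]
Rearranging proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clupper}]
Let $A=192\cdot2^p$, $A'=A(1+(2p)^p)$ and $\Lambda=16pA'$. Let $\varphi(u)=1-(1+u)^{-1/p}$, a concave increasing function from $[0,\infty)$ to $[0,1)$. Choose a nonempty $V\subset P$ maximizing
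\[
J(V)=\Psi(V)-\Lambda d\,\varphi(H(V)).
\]
We claim that $V$ is a singleton. If not, define $R$, $g$ and $\nu$ as above, and make $\ell=\lfloor Ad|\nu|/R^p\rfloor$ cuts. Since $R\ge96\,p\,4^p$, Lemma \ref{lem:shrink} gives $\ee H(V_\ell)\le R^p/4+R^p/4$. By concavity,
\[
\varphi(H(V))-\ee\,\varphi(H(V_\ell))\ge\varphi(R^p)-\varphi(R^p/2)\ge\frac{R^p}2\varphi'(R^p)\ge\frac1{8pR}.
\]
Next, apply Lemma \ref{lem:cut} with $\tau=1/R$ to the current cell before each cut. Given the earlier cuts and this cell, $f$ is uniform in the cell, and overall $\ee\norm{f-g}_p^p\le R^p$. Summing over the cuts gives
\[
\ee\,\Psi(V_\ell)-\Psi(V)\ge-\frac\ell{|\nu|}\big(1+(2p)^p\big)R^{p-1}\ge-\frac{A'd}R.
\]
Together these give $\ee J(V_\ell)\ge J(V)+A'd/R$, contradicting maximality.

Since $J$ vanishes on singletons, we conclude that $J(P)\le0$, and so $|P|\le e^{\Lambda d}Z(P)$. Lemma \ref{lem:count} now gives \eqref{eq:packing}.
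\end{proof}

\section{Miscellaneous Proofs}\label{app:misc}

\begin{proof}[Proof of Corollary \ref{cor:seq}]
We may assume that the integral is finite. Then $\fat_\delta(\F)$ is finite and $\fat_\gamma(\F)=0$ for large $\gamma$. Put $s_k=\sup\{\gamma:\fat_\gamma(\F)\ge k\}$ for $k\le\fat_\delta(\F)$, and $s_k=0$ otherwise. We have $\fat_\gamma(\F)\le d(\gamma)$ for $\gamma\ge\delta$, and $d(\gamma)\le\fat_\gamma(\F)$ for all but finitely many $\gamma$. Theorem \ref{thm:upper} and \eqref{eq:volumes} give the first bound, and splitting the integral into dyadic intervals gives the second.

For optimality, take $s=(1,0,0,\dots)$ and let $\delta\to0$. The integral equals $\log(1/c\delta)$, whereas $N_p'(\F_s,\delta)\ge(64\delta)^{-p}$ by Theorem \ref{thm:lower}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cllower}]
For $u>0$ and $x\in[0,1)$, let $g_u(x)$ be the largest number of the form $2^{j+x}$, $j\in\mathbb Z$, that does not exceed $u$. Let $g_0=0$. Then $g_u$ is nondecreasing in $u$, and $u/2\le g_u\le u$.

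If $u>u'\ge0$, then $g_u\ne g_{u'}$ on a set of measure $\min\{1,\log_2(u/u')\}\ge1-u'/u$, and on that set $g_u-g_{u'}\ge g_u/2\ge u/4$. Since $u^p-u'^p\le pu^{p-1}(u-u')$ and $p\le2^p$, it follows that
\begin{equation}\label{eq:chain}
\int_0^1|g_u-g_{u'}|^p\,\mathrm dx\ge4^{-p}u^{p-1}(u-u')\ge8^{-p}\big(u^p-u'^p\big).
\end{equation}

Let $\G_s$ consist of the functions $(k,x)\mapsto g_{u_k}(x)$ on $\nn\times[0,1)$, where $(u_k)$ ranges over the finitely supported nonnegative sequences whose $l$-th largest term is at most $s_l$ for every $l$. Consider a set shattered at scale $\gamma$. It has at most one point in each block $\{k\}\times[0,1)$, because the restrictions of $\G_s$ to a block are totally ordered. All functions are nonnegative, so the one realizing the all-positive pattern is at least $\gamma$ on the whole set. At most $d(\gamma)$ of its parameters $u_k$ are that large, and hence $\vc_\gamma(\G_s)\le d(\gamma)$.

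Now let $d=d(128\delta)$, which we may assume is positive. The set $\{w\in\rr^d:\sum_k|w_k|\le d/(2e)\}$ has volume $(d/e)^d/d!\le1$. Therefore $\cS_p(s,128\delta)$ contains a finite set of at least $S_p(s,128\delta)$ points, any two of which satisfy $\frac1d\sum_k|w_k-w_k'|>1/(2e)$.

To each such $w$, associate the member of $\G_s$ with $u_k=128\delta\,w_k^{1/p}$ for $k\le d$ and $u_k=0$ otherwise. Give $[d]\times[0,1)$ the uniform probability measure. By \eqref{eq:chain}, the $p$-th power of the $L_p$ distance between any two of these functions exceeds $(16\delta)^p/(2e)>(2\delta)^p$. By the law of large numbers, all the distances still exceed $2\delta$ on some finite sample. On that sample, a ball of radius $\delta$ contains at most one of the functions.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:compare}]
The first inequality in \eqref{eq:compare} is immediate. For the second, write $B=B_p(s,\delta)$ and $d=d(\delta)$. Every $w\in\cS_p(s,\delta)$ satisfies $\prod_k\max(1,w_k)\le B$, so
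\[
S_p(s,\delta)\le B^{1+\eta}\int_{[0,\infty)^d}\prod_k\max(1,w_k)^{-1-\eta}\,\mathrm dw=B^{1+\eta}(1+1/\eta)^d.
\]

For \eqref{eq:gap}, let $\delta=2^{-m}$ and $d=d(128\delta)=m-7$. The box at scale $128\delta$ has sides $b_k=2^{p(d-k)}$. The intervals $(b_k/2,b_k]$ are disjoint, and hence so are the $d!$ coordinate permutations of their product. By Theorem \ref{thm:cllower},
\[
\Ncl_p(\G_s,\delta)\ge S_p(s,128\delta)\ge d!\,2^{-d}B_p(s,128\delta).
\]
Since $B_p(s,2^{-j})=2^{pj(j-1)/2}$, we have $B_p(s,\delta/C)\le2^{O(m)}B_p(s,128\delta)$ for fixed $p$ and $C$. The ratio in \eqref{eq:gap} is therefore at least $(m-7)!\,2^{-O(m)}=2^{(1-o(1))m\log_2m}$.
\end{proof}

\end{document}
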